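# Beyond the Full Log: Tie-proof Bidding Rules and Near-optimal Auction Summaries for Receding Horizon Bid Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under a budget and $k$ cost-per-action constraints, a linear bid formula is known to be optimal in hindsight for second-price auctions, up to $k+1$ auctions. This guarantee needs a condition on ties, and it needs all $T$ records of the auction log. We address both requirements. First, on every log, changing the parameters of the formula at most $k+1$ times matches an optimal allocation in all but $k+1$ auctions. Fewer changes can cause an error linear in $T$. Then, for fixed $k$ and bounded records, we summarize the log once. From the summary, for every start time and every feasible campaign state, we obtain a deterministic bidding rule with additive error at most $\varepsilon T$ on the log, in the value and in each constraint, provided $\varepsilon T\ge k+1$. The summary has $O(1/\varepsilon)$ words for $k=0$, $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ words for $k=1$, and $O(\varepsilon^{-2(k+1)/(k+2)})$ words for $k\ge2$. Uniform sampling needs order $\varepsilon^{-2}$ records. Finally, we prove that these exponents are optimal among all summaries and all open-loop policies, unless the log itself is smaller.

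**KEYWORDS:** Computational advertising, bid optimization, linear programming, data summaries, discrepancy

## 1 INTRODUCTION

Advertising platforms bid on behalf of advertisers who specify only an objective, a budget, and limits on cost per action (CPA). A common design converts historical auctions into a few bid parameters and recomputes these parameters as the day goes on [1, 13, 24].

### 1.1 Overview

The receding horizon method of [1] solves a linear program (LP) over the remaining part of an auction log. Its main result, Theorem 4.3, states that a bid formula built from the dual solution is optimal in hindsight. The accompanying discussion bounds the number of auctions with a different result by $k+1$. Three difficulties remain.

- **(C1) Ties.** Take $T$ identical records and a budget that buys half of them. Any fixed parameters win all records or none. Thus the bound $k+1$ fails without a condition on ties.
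- **(C2) Size.** The LP uses the entire log. Theorem 4.4 of [1] justifies uniform sampling only asymptotically and only for $k=0$. Moreover, $N$ uniform samples determine totals only to within order $T/\sqrt N$.
- **(C3) Changing states.** The start time, the remaining budget, and the CPA balances change at every update. A reduced log should serve all of them.

### 1.2 Preview of Our Work and Contributions

We keep the bid formula of [1] and allow its parameters to change between time intervals, called **phases**. Records are scaled to have entries in $[-1,1]$. The contributions are:

- (a) **Hindsight optimality on every log** (Theorem 3.2). For **(C1)**, $k+2$ phases match an optimal allocation in all but $k+1$ auctions, with additive error $O(\sqrt{k+1})$. The number of phases and the order of the error are optimal for deterministic rules.
- (b) **Hindsight optimality from a summary** (Theorem 4.3). For **(C2)** and **(C3)**, one summary gives error $\varepsilon T$ in all feasible states simultaneously.
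- (c) **A matching lower bound** (Theorem 5.2). No data structure improves the exponents in Table 1, even if it may return an arbitrary randomized open-loop policy.

**Table 1: Summary size for fixed $k$, small $\varepsilon$, and $\varepsilon T\ge k+1$. Every size is capped at $T$.**

| CPA constraints | Words that suffice | Bits that are needed | Phases |
|---|---|---|---|
| $k=0$ | $O(\varepsilon^{-1})$ | $\Omega(\varepsilon^{-1})$ | $O(\log\frac1\varepsilon)$ |
| $k=1$ | $O(\varepsilon^{-1}\log^2\frac1\varepsilon)$ | $\Omega(\varepsilon^{-1})$ | $O(\log\frac1\varepsilon)$ |
| $k\ge2$ | $O(\varepsilon^{-2(k+1)/(k+2)})$ | $\Omega(\varepsilon^{-2(k+1)/(k+2)})$ | $k+2$ |

The cases $k=0,1$ are the ones that [1] identifies as practical. For them, the saving over uniform sampling is nearly quadratic. Like Theorem 4.3 of [1], all our guarantees are evaluated on the log. They make no distributional assumption and no prediction about future traffic.

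Section 2 sets up the problem, and Section 3 resolves ties. Sections 4 and 5 give the upper and lower bounds for summaries. Section 6 discusses earlier work, and Section 7 concludes. Complete proofs are in Appendices A–C.

## 2 PROBLEM FORMULATION

### 2.1 Notations

**Table 2: Notations**

| Notation | Description |
|---|---|
| $v_t,\ a_{j,t}\ge0$ | **Value** and $j$-th **action value** of record $t$ |
| $w_t\ge0,\ p_t^{\rm CTR}>0$ | **Winning price** and **click-through rate** |
| $c_t=w_tp_t^{\rm CTR}$ | **Cost** |
| $C_j>0$ | The $j$-th **CPA limit** |
| $R_m,\ B_m,\ C_{j,m}$ | Remaining budget, spent budget, and actions received at time $m$ |

Put $d=k+2$ and identify record $t$ with the vector
$$z_t=(v_t,\ -c_t,\ C_1a_{1,t}-c_t,\ \dots,\ C_ka_{k,t}-c_t)\in\mathbb R^d,$$
whose coordinates are numbered $0,\dots,k+1$. After scaling coordinates, $\|z_t\|_\infty\le1$. A record with $z_t=0$ is **null**. Vector inequalities are coordinatewise, and $y'$ **dominates** $y$ if $y'\ge y$. For a set $S$ of times, let
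$$Z(S)=\Big\{\sum_{t\in S}x_tz_t: x\in[0,1]^S\Big\}.$$
Except in statements about $\sqrt k$, asymptotic constants may depend on $k$.

### 2.2 Problem of Interest

A **state** is a pair $(m,f)$, where $f_1=-R_m$ and $f_{1+j}=B_m-C_jC_{j,m}$. Every $f\in\mathbb R^{k+1}$ with $f_1\le0$ has this form. Problem (5) of [1] becomes
$$\mathrm{OPT}=\max_{q\in[0,1]^{\{m,\dots,T\}}}\sum_{t\ge m}q_tz_{t,0}\quad\text{s.t.}\quad\sum_{t\ge m}q_tz_{t,i}\ge f_i,\quad i=1,\dots,k+1.\tag{1}$$
The state is **feasible** if (1) is.

A **multiplier** is a vector $\lambda$ with positive entries. Scaling it to $(1,\alpha,\beta_1,\dots,\beta_k)$ gives the bid formula of [1]:
$$b_t=\frac1{p_t^{\rm CTR}}\cdot\frac{v_t+\sum_j\beta_jC_ja_{j,t}}{\alpha+\sum_j\beta_j}.\tag{2}$$
This bid wins, meaning $b_t\ge w_t$, exactly when $\langle\lambda,z_t\rangle\ge0$. A **rule** divides $[m,T]$ into phases and uses one multiplier in each.

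More generally, an open-loop **policy** specifies a winning probability $q_t(z)$ for each time $t$ and each possible record $z$. Its **outcome** is $o=\sum_{t\ge m}q_t(z_t)z_t$. It is **$\Delta$-accurate** if
$$o\ge(\mathrm{OPT},f)-\Delta\mathbf 1.$$

A **summary scheme** has two parts. The encoder sees the log but not the state. The decoder sees the summary, the size parameters, and a state, and returns a policy. The scheme **succeeds** on a log if the returned policy is $\varepsilon T$-accurate for every feasible state.

For counting space, the entries of the $z_t$ are fractions with a common denominator at most $2^L$. A **word** has $O(L+\log(1/\varepsilon))$ bits. Set
$$\gamma_0=\gamma_1=1,\qquad\gamma_k=\frac{2(k+1)}{k+2}\quad(k\ge2).$$

## 3 STRUCTURE OF BIDDING FUNCTIONS

A **rounding** of a vector $x$ with entries in $[0,1]$ replaces each fractional entry by $0$ or $1$. The following lemma turns a fractional allocation of tied records into decisions by time.

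**Lemma 3.1.** *Let $S$ be a set of times with $c_t>0$ whose records span a space of dimension at most $r$. Every $y\in Z(S)$ can be written as $\sum_{t\in S}x_tz_t$, where $x\in[0,1]^S$ has at most $r$ fractional entries and has the following property. For every rounding $\bar x$, the set $S$ splits into at most $r+1$ consecutive groups, each with a vector $\eta\in\mathbb R^d$, such that within the group $\langle\eta,z_t\rangle>0$ if $\bar x_t=1$ and $\langle\eta,z_t\rangle<0$ if $\bar x_t=0$.*

The idea is to stop at the first moment when $y$ becomes attainable. At that moment $y$ lies on a proper face, so the dimension drops. Records tied under a multiplier span at most $k+1$ dimensions, which leads to the first theorem.

**Theorem 3.2.** *For every log and every feasible state, (1) has an optimal solution $x$ with at most $k+1$ fractional entries such that every rounding of $x$ is the auction result of a rule with at most $k+2$ phases. One of these rules is $\min\{k+1,K_0\sqrt{k+2}\}$-accurate, where $K_0$ is an absolute constant.*

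**Proposition 3.3.** *(a) For every $k$ and all large $T$, there are a log and a feasible state for which every rule with at most $k+1$ phases has error $\Omega(T)$. (b) For every $k\ge2$, there are a log and a feasible state for which every $0/1$ allocation has error at least $\sqrt k/4$.*

The proofs are in Appendix A.

## 4 IMPLEMENTATION TRADE-OFF: BIDDING FROM A SUMMARY

### 4.1 Solution Analytics

Let $\Delta=\varepsilon T$, and let $K$ be a large constant depending only on $k$. If $\Delta<K$, the entire log has $O(1/\varepsilon)$ records and can be stored. Otherwise, put $s=\lfloor\Delta/K\rfloor$ and let $H$ be the least integer with $s2^H\ge T$. Then $2^H=O(1/\varepsilon)$.

Pad the log with null records and build a binary tree over time. Level $\ell\in\{0,\dots,H\}$ has $2^\ell$ **blocks** of length $n_\ell=s2^{H-\ell}$. The blocks at level $H$ are the **leaves**. Write
$$o_I(\lambda)=\sum_{t\in I:\ \langle\lambda,z_t\rangle\ge0}z_t$$
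for the outcome of a multiplier on block $I$. A block can be summarized in two ways.

**Lemma 4.1.** *Let $k\ge2$, let $I$ be a block of length $n$, and let $0<\delta\le n$. From $O((n/\delta)^{\gamma_k})$ stored records and $O(1)$ integers of size $O(n/\delta)$, one can estimate $o_I(\lambda)$ within $4\delta$ in each coordinate, for all $\lambda$.*

**Lemma 4.2.** *Let $I$ be a block of length $n$, and let $0<\delta\le n$. There is a **menu** of $O((n/\delta)^{(k+1)/2})$ pairs $(\lambda,\hat o)$, each of $O(L+\log(2n/\delta))$ bits, such that, with $P_I$ the convex hull of the points $\hat o$:*

*(a) each pair satisfies $\hat o\le o_I(\lambda)$;*

*(b) for each $y\in Z(I)$, some point of $P_I$ dominates $y-2\delta\mathbf 1$.*

A menu does not estimate the outcome of every multiplier. It only supplies enough multipliers to reach every target by mixing. For $k=1$, this gives exponent $1$, whereas the method of Lemma 4.1 would give $4/3$.

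### 4.2 Summary-based Approximate Solution

Blocks at level $\ell$ are summarized with precision
$$\delta_\ell=\begin{cases}s\,2^{-(H-\ell)/2},&k=0,\\ s/(H+1),&k=1,\\ s\,2^{-\ell(\gamma_k-1)/(2\gamma_k)},&k\ge2.\end{cases}\tag{3}$$
For $k\ge2$, we use Lemma 4.1 and search among the rules supplied by Theorem 3.2. For $k\le1$, we use menus, and Algorithm 1 converts a mixture of multipliers into deterministic phases.

**Algorithm 1: Decoding from menus**

1. Let $m'\ge m$ be the first leaf boundary. Split the times from $m'$ onward into blocks, at most one per level, and mark them *open*.
2. Put $E=s+2\sum_\ell\delta_\ell$. Choose $y_I\in P_I$ for the open blocks to maximize coordinate $0$ of $\sum y_I$, subject to its other coordinates being at least $f-E\mathbf 1$.
3. **For** $\ell=0,\dots,H$:
   - (i) Rewrite the points of the open blocks at level $\ell$, preserving their sum, so that all but at most $d$ are menu points.
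   - (ii) Close each block that has a menu point, and assign it the corresponding multiplier.
   - (iii) If $\ell<H$, replace each remaining block $I$ of this level by its children $I',I''$, now open. Choose $y_{I'}\in P_{I'}$ and $y_{I''}\in P_{I''}$ with $y_{I'}+y_{I''}\ge y_I-4\delta_{\ell+1}\mathbf 1$.
4. Use any multiplier on $[m,m')$ and on the leaves still open.

**Theorem 4.3.** *Fix $k$. Let $0<\varepsilon\le1/2$ and $\varepsilon T\ge k+1$. There is a deterministic summary scheme that succeeds on every log and returns rules of the form (2). Its size is $O(\varepsilon^{-1})$ words for $k=0$, $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ words for $k=1$, and $O(\varepsilon^{-\gamma_k})$ words for $k\ge2$. The rules have $O(\log(1/\varepsilon))$ phases for $k\le1$, and at most $k+2$ phases for $k\ge2$.*

The proof is in Appendix B. When there is slack, the constraints can be met exactly.

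**Corollary 4.4.** *In the setting of Theorem 4.3, suppose some allocation satisfies all constraints of (1) with slack $\rho T$, where $\rho\ge\varepsilon$. Then the rule returned for $(m,f+\varepsilon T\mathbf 1)$ satisfies all constraints of (1) and has value at least $\mathrm{OPT}-(1+1/\rho)\varepsilon T$.*

## 5 LIMITS OF AUCTION SUMMARIES

A decoder never has to report the outcome of a given multiplier, and it need not use (2) at all. Lower bounds for range counting therefore do not apply directly. Indeed, Theorem 4.3 beats the range counting exponent when $k=1$.

For $k\ge2$, we place records on a lattice and hide one bit in the position of each. Near-optimality forces any policy to be close to a threshold policy. Threshold policies, in turn, are sensitive to every linear combination of the hidden bits, as the next lemma shows.

**Lemma 5.1.** *Index $\mathbb R^N$, where $N=n^{k+1}$, by pairs $(u,j)$ with $u\in\{0,\dots,n-1\}^k$ and $kn\le j<(k+1)n$. Let $\theta=(\alpha,\beta)$ be uniform on $[2kn,(3k+2)n]\times[0,1]^k$, and set*
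$$A_{u,j}(\theta)=\mathbf 1\{2j<\alpha-\langle\beta,u\rangle\le2j+1\}.$$
*There is $c_*>0$, depending only on $k$, such that $\mathbb E_\theta\langle A(\theta),x\rangle^2\ge(c_*/n)\|x\|_2^2$ for all $x\in\mathbb R^N$.*

A spectral argument then shows that logs with a common summary lie near an affine subspace of large codimension. Few logs can do so.

**Theorem 5.2.** *Fix $k$. Let $\varepsilon$ be sufficiently small and $\varepsilon T\ge k+1$. Every summary scheme that succeeds on all logs with $L=O(\log(1/\varepsilon))$ uses $\Omega(\min\{T,\varepsilon^{-\gamma_k}\})$ bits in the worst case. This holds even if the decoder returns arbitrary open-loop policies, and even if the scheme uses shared randomness and succeeds on each log only with probability $1/2$.*

The proofs are in Appendix C. Storing the whole log costs $O(T)$ words. Hence, on these logs, the optimal summary size is $\min\{T,\varepsilon^{-\gamma_k}\}$ bits, up to factors polylogarithmic in $1/\varepsilon$.

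## 6 RELATED WORKS

**Optimization-based works:** Formula (2) and its derivation by duality appear in Aggarwal *et al.* [2], Yang *et al.* [24], and He *et al.* [13]; see also [3, Theorem 3.1]. Ties are usually handled by general position or random perturbation [4, 10], or by fractional allocation [9]. Lemma 3.1 is a discrete relative of the bang-bang principle of control theory. It gives a deterministic implementation with the optimal number of switches. The $\sqrt k$ bound then follows from the rounding theorems of [16, 20].

**Sampling-based works:** Computing allocation parameters from a sample was studied by Devanur and Hayes [10], Vee *et al.* [22], Agrawal *et al.* [4], and London *et al.* [15]. These works allow many constraints and are subject to the square-root error of sampling. We use a fixed number of constraints, and an encoder that reads the whole log, to go below that error. Online bidding algorithms [6, 12] learn from feedback during the campaign. Theorem 5.2 does not restrict such closed-loop methods.

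**Geometry-based works:** Lemma 4.1 applies the halfspace approximations of [17, 18], whose size in the plane cannot in general be below order $\varepsilon^{-4/3}$ [5]. Lemma 4.2 applies the polytope approximation of [8, 11]. Step 3(i) of Algorithm 1 is the Shapley–Folkman lemma [21]. Lemma 5.1 follows the Fourier method of discrepancy theory [7], and discrepancy has been used before to prove space lower bounds [23].

The closest space bound known to us is due to Li, Lin, and Woodruff [14]. In $\mathbb R^{k+2}$, their $\ell_1$-subspace sketches have optimal exponent $2(k+1)/(k+4)$, and such a sketch approximates the dual objective of (1) for a fixed start time. Our lower bound for $k\ge2$ also uses one start time, but has the larger exponent $2(k+1)/(k+2)$. Thus producing bids needs polynomially more space than approximating the dual objective.

## 7 CONCLUSION

With $k+2$ phases, the bid formula is optimal in hindsight up to $k+1$ auctions on every log. For fixed $k$ and additive error $\varepsilon T$, we determined up to logarithmic factors how much of the log must be kept. The guarantees concern auction outcomes, not the convergence of dual parameters conjectured in [1]. We have not optimized running times or tested the summaries on industrial data. The remaining logarithmic factors and the dependence on $k$ are open.

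## A TOOLS AND PROOFS FOR SECTION 3

### A.1 Tools

We use four published results.

- **(F1)** [16, 20] There is an absolute constant $K_0$ such that, for $r\le d$, vectors $z_1,\dots,z_r\in[-1,1]^d$, and $x\in[0,1]^r$, some $\bar x\in\{0,1\}^r$ satisfies $\|\sum(x_t-\bar x_t)z_t\|_\infty\le K_0\sqrt d$.
- **(F2)** [17, 18] Fix $d\ge3$, and let $0<\xi\le1$. Every finite nonempty multiset in $\mathbb R^d$ has a nonempty submultiset of size $O(\xi^{-2(d-1)/d})$ that gives the fraction of points in each halfspace $\{z:\langle\lambda,z\rangle\ge0\}$ within $\xi$. This is the approximation theorem for shatter function $O(n^{d-1})$.
- **(F3)** [8, 11] Fix $d$, and let $0<\delta\le n$. Every compact convex subset of $[-n,n]^d$ contains $O((n/\delta)^{(d-1)/2})$ points whose convex hull is within Hausdorff distance $\delta$ of the set.
- **(F4)** [19, Corollary 2.4] If $\sigma$ is uniform on $\{\pm1\}^N$ and $\Pi$ is an orthogonal projection of rank $r$, then $\Pr(\|\Pi\sigma-y\|_2<\sqrt r/2)\le2e^{-cr}$ for every $y$, where $c>0$ is absolute.

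We also use an elementary fact.

**(P)** Every point $y$ of a polytope $Z$ is dominated by a point of $Z$ that maximizes $\langle\lambda,\cdot\rangle$ over $Z$ for some $\lambda>0$.

To see this, maximize $\langle\mathbf 1,y'\rangle$ over $y'\in Z$ with $y'\ge y$. Dualize the constraints $y'\ge y$ with $\mu\ge0$, and take $\lambda=\mathbf 1+\mu$.

### A.2 Proof of Lemma 3.1

We use induction on $r$. Let $e_1$ be the unit vector of the cost coordinate, so that $\langle e_1,z_t\rangle=-c_t<0$ on $S$. If $y=0$, take $x=0$ and $\eta=e_1$. This covers $r=0$.

Otherwise, let $\tau$ be the first time in $S$ with $y\in Z(S_{\le\tau})$. Let $x_\tau\in[0,1]$ be the least number such that
$$y'=y-x_\tau z_\tau\in Z(S_{<\tau}).$$
The choice of $\tau$ gives $x_\tau>0$. Hence $y'+\delta z_\tau\notin Z(S_{<\tau})$ for $0<\delta\le x_\tau$.

Describe the polytope $Z(S_{<\tau})$ by finitely many inequalities. One of them must be tight at $y'$ and violated in direction $z_\tau$. So there is $\eta$ with $\langle\eta,z_\tau\rangle>0$ such that $y'$ maximizes $\langle\eta,\cdot\rangle$ over $Z(S_{<\tau})$.

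Put $S'=\{t\in S_{<\tau}:\langle\eta,z_t\rangle=0\}$. By maximality,
$$y'=\sum_{t\in S_{<\tau}:\ \langle\eta,z_t\rangle>0}z_t+y''\quad\text{with }y''\in Z(S').$$
The records of $S'$ span at most $r-1$ dimensions, because $z_\tau\notin\eta^\perp$. Define $x$ on $S'$ by induction. Put $x_t=\mathbf 1\{\langle\eta,z_t\rangle>0\}$ on $S_{<\tau}\setminus S'$, and $x_t=0$ after $\tau$. Then $x$ represents $y$ and has at most $r$ fractional entries.

Given a rounding, induction supplies at most $r$ groups of $S'$, with vectors $\eta_i$. Extend them to consecutive groups covering $S_{<\tau}$, keeping one group if $S'$ is empty. Use the vectors $\eta+\delta\eta_i$. For small $\delta>0$, these have the required signs on $S_{<\tau}$ and are positive on $z_\tau$.

Add a final group, with vector $e_1$, for the times after $\tau$. Put $\tau$ in this group if $\bar x_\tau=0$, and in the preceding group otherwise. ∎

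### A.3 Proof of Theorem 3.2

By (P), some optimal outcome $y$ maximizes $\langle\lambda,\cdot\rangle$ over $Z([m,T])$ for some $\lambda>0$. Let
$$S=\{t\ge m:z_t\ne0,\ \langle\lambda,z_t\rangle=0\}.$$
If $c_t=0$ then $z_t\ge0$, so every $t\in S$ has $c_t>0$. The records of $S$ span at most $k+1$ dimensions.

Outside $S$, put $x_t=\mathbf 1\{\langle\lambda,z_t\rangle\ge0\}$. By maximality, $y-\sum_{t\notin S}x_tz_t\in Z(S)$. Define $x$ on $S$ by Lemma 3.1.

Given a rounding, extend its groups to at most $k+2$ intervals covering $[m,T]$. On an interval with vector $\eta$, use $\lambda+\delta\eta$. For small $\delta>0$, this vector is positive, preserves the results outside $S$, and gives the rounding on $S$.

Every rounding changes the outcome by at most $k+1$ in each coordinate. By (F1), some rounding changes it by at most $K_0\sqrt{k+2}$. ∎

### A.4 Proof of Proposition 3.3

(a) Cycle through $k+1$ record types: $z^{(0)}=(1,-1,0,\dots,0)$, and, for $1\le j\le k$, the record $z^{(j)}$ with value $1/2$, cost $1$, $j$-th CPA coordinate $1/2$, and other coordinates zero. These vectors are linearly independent, and each has coordinate sum zero.

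Choose $\xi\in[0,1]^{k+1}$ outside every convex hull of $k+1$ vertices of the cube. This is possible because these finitely many closed sets have measure zero. Let $y$ be the outcome of taking a fraction $\xi_j$ of type $j$, and let $f=(y_1,\dots,y_{k+1})$. All outcomes have coordinate sum zero, so $\mathrm{OPT}=y_0$.

For the same reason, a $\Delta$-accurate outcome is within $(k+1)\Delta$ of $y$ in each coordinate. By linear independence, its winning fractions are within $O(\Delta/T)$ of $\xi$.

In one phase, a rule wins all or none of each type. With at most $k+1$ phases, the winning fractions are therefore within $O(1/T)$ of a convex combination of $k+1$ cube vertices. Hence $\Delta=\Omega(T)$.

(b) Let $r$ be a power of two with $k/4<r\le k/2$, and let $W$ be an $r\times r$ Hadamard matrix. Take $r$ records of value $0$ and cost $1$. Their CPA coordinates are the columns of $W$ stacked on $-W$, padded with zeros. Let $f$ be the constraint outcome of $x=\frac12\mathbf 1$.

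Every $\bar x\in\{0,1\}^r$ has $\|W(\bar x-x)\|_2=r/2$. Since both signs of every row occur, some constraint is missed by at least $\sqrt r/2\ge\sqrt k/4$. ∎

## B PROOFS FOR SECTION 4

### B.1 Proof of Lemma 4.1

For each coordinate $i$ and each sign, give record $t$ the weight $\max\{\pm z_{t,i},0\}$. The total weight is at most $n$. If it is nonzero, represent the rational weights by multiplicities and apply (F2) with $\xi=\delta/n$. Store the resulting records, and the total weight rounded to a multiple of $\delta$.

This estimates the weight of each halfspace within $2\delta$. Subtracting the estimates for the two signs gives coordinate $i$ of $o_I(\lambda)$ within $4\delta$. ∎

### B.2 Proof of Lemma 4.2

Apply (F3) to $Z(I)$. By (P) and Carathéodory's theorem, each resulting point is dominated by a convex combination of at most $d$ vertices of a face that maximizes some $\lambda>0$.

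Each such vertex is the unique maximizer of a small perturbation $\lambda'>0$ of $\lambda$. Uniqueness means that no non-null record is tied under $\lambda'$, so the vertex equals $o_I(\lambda')$. Store $\lambda'$ together with this outcome, rounded down to multiples of $\delta$. Properties (a) and (b) follow.

To bound the bits, replace $\lambda'$ by a vertex of the nonempty pointed polyhedron given by $\lambda\ge\mathbf 1$, by $\langle\lambda,z_t\rangle\ge1$ for the non-null records won, and by $\langle\lambda,z_t\rangle\le-1$ for the records lost. The outcome is unchanged. By Cramer's rule, this vertex has $O(L)$ bits. ∎

### B.3 Proof of Theorem 4.3

If $\Delta<K$, store the log and apply Theorem 3.2, using $k+1\le\Delta$. Now assume $\Delta\ge K$.

**Space.** Under (3), $\log(2n_\ell/\delta_\ell)=O(\log(1/\varepsilon))$, so each stored item takes $O(1)$ words. Up to constants, level $\ell$ takes the following number of words:

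- for $k=0$: $\ 2^\ell2^{3(H-\ell)/4}=2^H2^{-(H-\ell)/4}$;
- for $k=1$: $\ 2^\ell2^{H-\ell}(H+1)=2^H(H+1)$;
- for $k\ge2$: $\ 2^\ell(n_\ell/\delta_\ell)^{\gamma_k}=2^{\gamma_kH}2^{-\ell(\gamma_k-1)/2}$.

Summing over $\ell$ gives the stated sizes.

In all cases $\sum_\ell\delta_\ell=O(s)$. We show that the error is $O(s)$, with a constant independent of $K$. Since $s\le\Delta/K$, a large $K$ then finishes the proof.

**Accuracy for $k\ge2$.** Call a rule *aligned* if it has at most $k+2$ phases and switches only at leaf boundaries. Ignore the fewer than $s$ records between $m$ and the next leaf boundary. Each phase is then a union of at most two blocks per level. By Lemma 4.1, the outcome of every aligned rule can be estimated within $O(s)$.

Moving the switches of the rule in Theorem 3.2 to leaf boundaries changes at most $(k+1)s$ results. So there is $E=O(s)$ such that all estimates have error at most $E$ and some aligned rule is $E$-accurate.

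The decoder considers the aligned rules whose estimated constraint outcome is at least $f-2E\mathbf 1$, and returns one of largest estimated value. The search is finite, because an estimate depends on a multiplier only through its signs on the stored records. The $E$-accurate rule is a candidate and has estimated value at least $\mathrm{OPT}-2E$. Hence the returned rule is $3E$-accurate.

**Accuracy for $k\le1$.** Apply Lemma 4.2(b) to an optimal allocation, block by block. It shows that Step 2 of Algorithm 1 is feasible and yields
$$\sum y_I\ge(\mathrm{OPT},f)-E\mathbf 1.$$

For Step 3(i), suppose $r$ blocks are open at the current level. Their convex coefficients satisfy $d$ equations that fix the sum and $r$ normalizing equations. A basic solution has at most $d+r$ positive coefficients, and each block uses at least one. So at most $d$ blocks use more than one.

For Step 3(iii), Lemma 4.2(a) shows that $y_I$ is dominated by a point of $Z(I)=Z(I')+Z(I'')$. Lemma 4.2(b) then gives the required points, and an LP on the two menus finds them.

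At most $d$ blocks are split per level, so splitting loses at most $4d\sum_\ell\delta_\ell$ in each coordinate. Closing a block loses nothing, by Lemma 4.2(a). Each of the at most $d$ leaves left open loses at most $2s$, and $[m,m')$ loses at most $s$. The total error is $O(s)$.

Finally, at most $2d+1$ blocks are opened at each level. Thus there are $O(H+1)$ phases. ∎

### B.4 Proof of Corollary 4.4

Mix an optimal allocation with the slack allocation, giving the latter weight $\varepsilon/\rho$. The mixture is feasible for $f+\varepsilon T\mathbf 1$. Since values are nonnegative and $\mathrm{OPT}\le T$, its value is at least $\mathrm{OPT}-\varepsilon T/\rho$. Now apply Theorem 4.3. ∎

## C PROOFS FOR SECTION 5

### C.1 Proof of Lemma 5.1

Let $\chi=\mathbf 1_{(0,1]}$ and
$$F(\alpha,\beta)=\sum_{u,j}x_{u,j}\,\chi(\alpha-\langle\beta,u\rangle-2j).$$
For $\beta\in[0,1]^k$, the support of $F$ in $\alpha$ lies in $[2kn,(3k+2)n]$. Plancherel's identity gives
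$$\int F^2\,d\alpha=\frac1{2\pi}\int\frac{4\sin^2(\omega/2)}{\omega^2}\Big|\sum_{u,j}x_{u,j}e^{-\mathrm i\omega(2j+\langle\beta,u\rangle)}\Big|^2d\omega.$$
Keep only $\omega\in[5\pi/2,7\pi/2]$. There the first factor is at least $8/(49\pi^2)$.

For such $\omega$, the cube $[0,1]^k$ contains the period cell $[0,2\pi/\omega]^k$, whose volume is at least $(4/7)^k$. Integrating over this cell removes the cross terms between different $u$. Integrating next over the $\omega$-interval, which has length $\pi$, removes the cross terms between different $j$. Therefore
$$\iint F^2\,d\alpha\,d\beta\ge\frac4{49\pi^2}\Big(\frac47\Big)^k\|x\|_2^2.$$
Divide by $(k+2)n$. ∎

### C.2 Proof of Theorem 5.2 for $k\le1$

In this subsection and the next, we build a finite family of logs. By averaging, we fix the random bits so that the scheme succeeds on at least half of the family.

Let $T'=\lfloor T/2\rfloor$ and $r=\lceil7\Delta\rceil$, where $\Delta=\varepsilon T$. Place $N=\lfloor T'/r\rfloor=\Omega(1/\varepsilon)$ blocks of length $r$ at the start of the log. Each block consists either of *high* records $(1,-1,0,\dots,0)$ or of null records. The last $T'$ records are *low* records $(1/2,-1,0,\dots,0)$. All other records are null. This gives $2^N$ logs.

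Start at the beginning of a block, with budget $T'$ and all other entries of $f$ zero. If $h$ high records remain, then $\mathrm{OPT}=(T'+h)/2$. Suppose a $\Delta$-accurate policy wins $X\le h$ high records and $Y$ low records in expectation. Then
$$X+Y\le T'+\Delta,\qquad2X+Y\ge T'+h-2\Delta.$$
These inequalities imply $X\ge h-3\Delta$ and
$$T'-h-2\Delta\le Y\le T'-h+4\Delta.$$

The low records are the same in all logs, so $Y$ is determined by the summary and the state. Hence the summary confines $h$ to an interval of length $6\Delta<r$.

Two different logs have values of $h$ differing by $r$ when we start at the last block on which they differ. So the successful logs have distinct summaries, and $\Omega(N)$ bits are needed. ∎

### C.3 Proof of Theorem 5.2 for $k\ge2$

If $T<\varepsilon^{-\gamma_k}$, replace $\varepsilon$ by the larger number $T^{-1/\gamma_k}$. Thus we may assume $T\ge\varepsilon^{-\gamma_k}$. Let $\kappa>0$ be a small constant, chosen below. Constants in $O(\cdot)$ do not depend on $\kappa$.

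**Step 1: The logs.** Put
$$M=(4k+4)n,\qquad T_0=(2k+2)n^{k+1},\qquad\Delta_0=\kappa n^{k/2},$$
where $n$ is the largest integer with $2\varepsilon T_0\le\Delta_0$. Then $T_0\le T$, and for fixed $\kappa$ the number $N=n^{k+1}$ has order $\varepsilon^{-\gamma_k}$. Since $\varepsilon$ is small, $n$ is large.

A *site* is a pair $(u,j)$, with *column* $u\in\{0,\dots,n-1\}^k$ and $0\le j<M/2$. The $T_0$ sites have fixed times. Site $(u,j)$ holds the record
$$z=(h/M,\ \psi_u),\qquad\psi_u=(-1,\ u/M),$$
for a *height* $h$. The $N$ sites with $kn\le j<(k+1)n$ are *free*. For $\sigma\in\{\pm1\}^N$, a free site $i=(u,j)$ has height $2j+1$ if $\sigma_i=1$, and height $2j$ otherwise. All other sites have height $2j$.

To obtain $T$ records, repeat each record $\lfloor T/T_0\rfloor\ge T/(2T_0)$ times and pad with null records. Scale the states by the same factor, and average a policy over the copies. An $\varepsilon T$-accurate policy then becomes a $\Delta_0$-accurate policy on the $T_0$ sites. We work with these sites from now on, with $m=1$. Prepending null records would turn these states into mid-day states.

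**Step 2: The states.** For $\theta=(\alpha,\beta)$ as in Lemma 5.1, put
$$\tau_u=\alpha-\langle\beta,u\rangle\in[kn,(3k+2)n].$$
Let $x^\theta$ be the policy that wins exactly when $h\ge\tau_u$. Write $V_\sigma(q)$ and $G_\sigma(q)$ for the value and the constraint outcome of a policy $q$ on log $\sigma$. Define $f(\theta)$ as the average of $G_\sigma(x^\theta)$ over all $\sigma$. It does not depend on the actual log, and it takes finitely many values. Moreover,
$$g:=G_\sigma(x^\theta)-f(\theta)=\tfrac12\sum_{i=(u,j)}A_i(\theta)\sigma_i\psi_u.$$

This sum has at most one nonzero term per column. For uniform $\sigma$, Hoeffding's inequality shows that each coordinate exceeds $n^{(k+1)/2}$ in absolute value with probability at most $2e^{-2n}$.

The vector $A(\theta)$ is determined by the position of $\theta$ relative to $2N$ hyperplanes, so it takes $O(N^{k+1})$ values. Hence all but an $o(1)$ fraction of the $\sigma$ are *regular*, meaning that $\|g\|_\infty\le n^{(k+1)/2}$ for every $\theta$.

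**Step 3: Accuracy forces a near-threshold policy.** Fix a regular $\sigma$ and any $\theta$. Put $\mu=(\alpha/M,\beta)\in[0,1]^{k+1}$, and note that $\mu_1\ge1/3$. A record satisfies $\langle(1,\mu),z\rangle=(h-\tau_u)/M$. Therefore every policy $q$ satisfies
$$V_\sigma(q)+\langle\mu,G_\sigma(q)\rangle=\Lambda-\mathcal L_\sigma(q),\tag{4}$$
where $\Lambda$ does not depend on $q$, and
$$\mathcal L_\sigma(q)=\sum_{\text{records of }\sigma}\frac{|h-\tau_u|}M\,|q-x^\theta|.$$

We first correct $x^\theta$ so that it meets $f(\theta)$ exactly. Let $\Gamma=n^{-k}\sum_u\psi_u\psi_u^\top$. For uniform $u$, the coordinates of $u/M$ are independent and bounded, with variance $(n^2-1)/(12M^2)=\Omega(1)$. Thus $\|\Gamma^{-1}\|=O(1)$. Put $\varphi_u=-n^{-k}\psi_u^\top\Gamma^{-1}g$. Then
$$\sum_u\varphi_u\psi_u=-g,\qquad|\varphi_u|=O(n^{(1-k)/2})\le1.$$

Consecutive heights in a column differ by at most $3$, and $\tau_u$ lies strictly between the extreme heights. So each column has a won record and a lost record within distance $3$ of $\tau_u$. If $\varphi_u>0$, take a fraction $\varphi_u$ of that lost record. Otherwise, give up a fraction $|\varphi_u|$ of that won record. The resulting allocation $q^\circ$ satisfies
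$$G_\sigma(q^\circ)=f(\theta),\qquad\mathcal L_\sigma(q^\circ)\le\frac3M\sum_u|\varphi_u|=O(n^{(k-1)/2})\le\Delta_0.$$
Hence the state is feasible, and (4) gives $\mathrm{OPT}\ge\Lambda-\langle\mu,f(\theta)\rangle-\Delta_0$.

Now let $q$ be $\Delta_0$-accurate. Applying (4) to $q$ and using $\langle\mu,\mathbf 1\rangle\le k+1$,
$$\mathcal L_\sigma(q)+\langle\mu,\ G_\sigma(q)-f(\theta)+\Delta_0\mathbf 1\rangle\le(k+3)\Delta_0.$$
The first term is nonnegative, and so is every summand of the inner product. Since $\mu_1\ge1/3$, we conclude that
$$\mathcal L_\sigma(q)=O(\Delta_0),\qquad|G_\sigma(q)_1-f(\theta)_1|=O(\Delta_0).\tag{5}$$

**Step 4: Few logs share a summary.** Let $\mathcal S$ be a set of regular logs that have the same summary and on which the scheme succeeds. We claim that $|\mathcal S|\le2^{N+1}e^{-c'N}$ for a constant $c'>0$.

If the Hamming diameter of $\mathcal S$ is below $N/4$, Hoeffding's inequality gives $|\mathcal S|\le2^Ne^{-N/8}$. Otherwise, choose $\sigma^0,\sigma^1\in\mathcal S$ that differ on a set $J$ with $|J|\ge N/4$.

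For each $\theta$, the decoder returns one policy $q^\theta$ for all of $\mathcal S$. For a free site $i$, let $A'_i(\theta)$ be its winning probability at the upper height minus its winning probability at the lower height. The same difference for $x^\theta$ is $A_i(\theta)$. The coordinate $G_\sigma(q^\theta)_1$ equals a term independent of $\sigma$, minus $\frac12\langle A'(\theta),\sigma\rangle$. By (5),
$$|\langle A'(\theta),\sigma-\sigma^0\rangle|=O(\Delta_0)\quad\text{for all }\sigma\in\mathcal S\text{ and all }\theta.\tag{6}$$

Next we compare $A'$ with $A$ on $J$. Both possible records of a site in $J$ occur, one in $\sigma^0$ and one in $\sigma^1$. Divide these records into two classes.

- The expected number with $|h-\tau_u|<\sqrt\kappa$ is at most $2N\cdot2\sqrt\kappa/((k+2)n)\le\sqrt\kappa\,n^k$, because $\alpha$ is uniform.
- Over the others, (5) bounds the sum of $|q^\theta-x^\theta|$ by $O(M\Delta_0/\sqrt\kappa)=O(\sqrt\kappa\,n^{k/2+1})$. Since $k\ge2$, this is $O(\sqrt\kappa\,n^k)$.

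As $|A'_i-A_i|\le2$, it follows that
$$\mathbb E_\theta\sum_{i\in J}(A'_i-A_i)^2=O(\sqrt\kappa\,N/n).$$

The left side is the trace of the quadratic form $x\mapsto\mathbb E_\theta\langle A'-A,x\rangle^2$ on $\mathbb R^J$. For small $\kappa$, this form has at most $N/8$ eigenvalues above $c_*/(4n)$. It is therefore at most $c_*\|x\|_2^2/(4n)$ on a subspace of dimension at least $N/8$. On that subspace, Lemma 5.1 and the triangle inequality in $L^2$ give
$$\mathbb E_\theta\langle A',x\rangle^2\ge\frac{c_*}{4n}\|x\|_2^2.$$

By the min–max principle, the $N\times N$ matrix $\mathbb E_\theta[A'A'^\top]$ has $r\ge N/8$ eigenvalues that are at least $c_*/(4n)$. Let $\Pi$ be the projection onto their eigenspaces. By (6), every $\sigma\in\mathcal S$ satisfies
$$\|\Pi(\sigma-\sigma^0)\|_2^2\le\frac{4n}{c_*}\,\mathbb E_\theta\langle A',\sigma-\sigma^0\rangle^2=O(\kappa^2N).$$
For small $\kappa$, this is below $N/32\le r/4$. Now (F4) proves the claim.

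**Step 5: Counting.** At least $2^N/4$ logs are both regular and successful. By Step 4, they have at least $e^{c'N}/8$ different summaries. Hence $\Omega(N)=\Omega(\varepsilon^{-\gamma_k})$ bits are needed. ∎
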